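# Minimizing Nonconvex Non-Separable Functions without Definability

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal average reduces a sum of nonconvex, nonsmooth and overlapping terms to the proximal maps of the individual terms. Yu, Zheng, Marchetti-Bowick and Xing proved that bounded iterates of the resulting algorithm converge when every function involved is definable. We remove this hypothesis in two ways. First, definable and arbitrary terms may be mixed: convergence holds after almost every perturbation of the non-definable terms alone. This contains the earlier theorem as a special case. Second, when nothing is definable, it suffices to add a linear term to the loss. The linear terms for which convergence can fail form a set of Hausdorff dimension at most $p-1$ in $\mathbb R^p$, and this bound is attained. For almost every linear term the convergence is linear. The algorithm and its step size range are unchanged.

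## 1 Introduction

Many estimators minimize a smooth loss plus several nonconvex terms that share variables. Building on [2], Yu et al. [1] proposed to average the proximal maps of these terms inside a proximal gradient step. Their main theorem states that the whole sequence of iterates, if bounded, converges to a critical point of a surrogate objective. It requires the terms to be Lipschitz and all functions to be definable in an o-minimal structure.

Definability enters through the Kurdyka–Łojasiewicz (KL) inequality [3–5], on which later progress also rests. For instance, [6] allows locally Lipschitz gradients, and [7, 8] allow vanishing smoothing parameters, each under a KL assumption. Some hypothesis is necessary, since bounded descent sequences can fail to converge [9, 10].

One may therefore ask how rare such failures are. The closest answers we know cover three situations: a). For $C^2$ objectives, Sard's theorem makes all critical points nondegenerate after almost every linear perturbation; b). For nonsmooth objectives, Drusvyatskiy, Ioffe and Lewis [11] obtain generic nondegeneracy, but assume definability; c). For maximal monotone problems, Mignot's theorem [12] yields generic linear convergence, as shown by Rockafellar [13]. None of these treats a problem that is at once nonconvex, nonsmooth and non-definable. They also perturb every direction, whereas the noise in a regression with fewer samples than features acts only on a subspace.

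We make the following contributions:

- Extending [1, Theorem 1] to mixtures of definable and arbitrary terms, where only the latter are perturbed (Theorem 1). The critical points may remain degenerate and non-isolated.
- Proving convergence with no definability, and no Lipschitz condition on the nonsmooth terms, for all linear perturbations outside a set of dimension at most $p-1$ (Theorem 2). We also obtain a linear rate almost everywhere and an explicit $O(\log(1/\varepsilon))$ bound on the expected number of iterations.
- Showing that the dimension $p-1$ is optimal, even for gradient descent (Theorem 3).
- Reaching a critical point of the original objective under every nonincreasing, vanishing and nonsummable step size schedule, for Lipschitz weakly convex terms and the same size of exceptional set (Theorem 4).

Section 2 sets up the problem, Section 3 develops the tools, and Section 4 states the theorems. All proofs are in the supplement.

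## 2 Problem Formulation

For weights $\alpha_k>0$ that sum to one, consider

$$\min_{w\in\mathbb R^p}\ F(w):=\ell(w)+\sum_{k=1}^K\alpha_kf_k(w).\tag{1}$$

**Assumption 1** *The gradient $\nabla\ell$ is $L$-Lipschitz. Each $f_k:\mathbb R^p\to\mathbb R\cup\{\infty\}$ is closed and proper, and $f_k\ge-c(1+\|\cdot\|)$ for some constant $c$.*

This is weaker than the assumption in [1]. It admits, for example, the cardinality function and the indicator of any nonempty closed set. The Moreau envelope

$$\mathsf e^\mu_f(z)=\min_x\ f(x)+\tfrac1{2\mu}\|x-z\|^2$$

of each $f_k$ is finite, and the set $\mathsf P^\mu_f(z)$ of minimizers is nonempty.

**Algorithm 1** PA-PG [1].

1. Choose $w_0$ and $\mu>0$.
2. For $t=1,2,\dots$, set $z_t=w_{t-1}-\mu\nabla\ell(w_{t-1})$ and pick $w_t\in\sum_k\alpha_k\mathsf P^\mu_{f_k}(z_t)$.

We allow any selection, which includes those made in [1] by Proposition 4 there. A sequence $(w_t)$ so generated is a *run*. We write $\delta_t=\|w_t-w_{t-1}\|$ and say that the run has *finite length* if $\sum_t\delta_t<\infty$.

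Let $\mathsf e=\sum_k\alpha_k\mathsf e^\mu_{f_k}$. The proximal average chosen in [1] is $\mathsf A^\mu(w)=\sup_z\{\mathsf e(z)-\frac1{2\mu}\|w-z\|^2\}$, and the surrogate problem is

$$\min_w\ F^\mu(w):=\ell(w)+\mathsf A^\mu(w).\tag{2}$$

A point $w$ is critical for (2) if $0\in\partial F^\mu(w)$, where $\partial$ is the limiting subdifferential. To *tilt by $v$* means to replace $\ell$ by $\ell-\langle v,\cdot\rangle$.

"Definable" refers to a fixed o-minimal structure containing all semi-algebraic sets [14]. The next assumption records which parts of the problem are definable.

**Assumption 2** *For some $0\le J\le K$ and matrices $X_k\in\mathbb R^{n_k\times p}$,*

$$\ell(w)=\ell_0(w)+g_0(X_0w),\qquad f_k(w)=g_k(X_kw)\quad(1\le k\le J).$$

*Here $\ell_0$ and $g_0$ have Lipschitz gradients, $X_1,\dots,X_J$ have full row rank, and $\ell_0,f_{J+1},\dots,f_K$ are definable.*

Every problem satisfying Assumption 1 has this form, with $\ell_0=0$, $J=K$ and $X_k=I$. The setting of [1] is the opposite extreme $J=n_0=0$. The *perturbed problem* is obtained by the substitutions

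$$g_0(s)\ \leftarrow\ g_0(s)-\langle b_0,s\rangle,\qquad g_k(s)\ \leftarrow\ g_k(s+a_k)-\langle b_k,s\rangle\quad(1\le k\le J).\tag{3}$$

These preserve Assumption 1 with the same $L$. In statistical models the data often supply the perturbation.

**Example 1 (Arbitrary link function)** *Let $\chi:\mathbb R\to\mathbb R$ be any Lipschitz function, and take the matching loss*

$$\ell(w)=\sum_{i=1}^n\Big(\int_0^{x_i^\top w}\chi(s)\,ds-y_i\,x_i^\top w\Big)$$

*with definable regularizers, such as the truncated fusion penalties of [1]. Then $J=0$, $X_0$ is the design matrix, and $b_0$ is the response $y$. Theorem 1 applies to every design and almost every response, even if $n<p$.*

**Example 2 (Arbitrary regularizers)** *Let $\ell(w)=\frac12\|y-Xw\|^2$, where $X$ has full column rank, and let the $f_k$ satisfy only Assumption 1. The response acts as the tilt $v=X^\top y$. If $y$ has a density, Theorem 2 gives linear convergence from every starting point, with probability one.*

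## 3 Technical Results

A closed proper function $\Phi$ is *$\rho$-weakly convex* if $\Phi+\frac\rho2\|\cdot\|^2$ is convex. Its subdifferential then has a closed graph, and

$$\Phi(w')\ge\Phi(w)+\langle u,w'-w\rangle-\tfrac\rho2\|w'-w\|^2\qquad\text{for }u\in\partial\Phi(w).\tag{4}$$

A finite function $G$ is *semiconcave* if $-G$ is weakly convex. We then write $\partial^+G=-\partial(-G)$. This is the Clarke subdifferential of $G$. It is locally bounded and obeys the exact sum and linear chain rules of convex analysis [15].

We begin with the usual descent estimates (proof in Appendix A). Put

$$\Theta(w,z)=\ell(w)+\mathsf e(z)-\tfrac1{2\mu}\|w-z\|^2,\qquad r_t=\nabla\ell(w_t)+\tfrac1\mu(z_t-w_t).$$

Unlike $F^\mu$, the function $\Theta$ has one summand for each term of (1). This will let us separate the definable terms from the others.

**Proposition 1** *Let Assumption 1 hold, and set $\rho=2/\mu$ and $\gamma=1-\mu L>0$. Then $F^\mu$ is $\rho$-weakly convex, $\Theta$ is semiconcave, and every run satisfies, for $t\ge1$:*

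*i). $F^\mu(w_t)=\Theta(w_t,z_t)$ and $(r_t,0)\in\partial^+\Theta(w_t,z_t)$;*

*ii). $r_t\in\partial F^\mu(w_t)$ and $\|r_t\|\le\rho\delta_t$;*

*iii). $F^\mu(w_t)-F^\mu(w_{t+1})\ge\frac{\gamma\rho}4\delta_{t+1}^2$.*

*In particular, a run of finite length converges to a critical point of (2).*

The next two facts are classical. They follow from Minty's parametrization [16] and the area formula [17] (see Appendix A). Related arguments underlie the generic results in [12, 13, 18].

**Proposition 2** *i). If $\Phi$ is $\rho$-weakly convex on $\mathbb R^p$ with $\rho>0$, then $(w,u)\mapsto2w+u/\rho$ is a bijection from the graph of $\partial\Phi$ onto $\mathbb R^p$. In its inverse $m\mapsto(W(m),U(m))$, the map $W$ is $1$-Lipschitz and $U$ is $\rho$-Lipschitz.*

*ii). Let $\Xi$ be a Lipschitz map from a $d$-dimensional $C^1$ submanifold of a Euclidean space to $\mathbb R^d$. For almost every $v$, each $m^*\in\Xi^{-1}(v)$ has a relative neighborhood on which $\|m-m^*\|\le C\|\Xi(m)-v\|$ for some $C$.*

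To go beyond statements that hold almost everywhere, we measure how much of the graph of $\partial\Phi$ lies near a given tilt. Let $B(v,h)$ be the closed ball and $\omega_p$ the volume of the unit ball.

**Definition 1 (Exceptional tilts)** *With $\Phi$ and $U$ as above, define the finite measures $\nu_D(S)=\operatorname{vol}\{m\in B(0,D):U(m)\in S\}$ and the set*

$$\mathcal E(\Phi)=\Big\{v:\ \int_0^1\frac{\nu_D(B(v,h))}{h^p}\,dh=\infty\ \text{ for some }D\in\mathbb N\Big\}.$$

**Proposition 3** *The Hausdorff dimension of $\mathcal E(\Phi)$ is at most $p-1$.*

The same measures limit how many steps of a given length a run can take. The estimate below replaces the KL inequality by a volume count, in the spirit of Yomdin's quantitative Sard theorem [19]. Both propositions are proved in Appendix B.

**Proposition 4** *In the setting of Proposition 1, form $\nu_D$ from the untilted function $\Phi=F^\mu$. Consider a run of the problem tilted by $v$ that stays in $B(0,R)$. If $D\ge6R+\|v\|/\rho$ and $0<h\le2R$, then*

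$$\#\{t:\ h/2<\delta_t\le h\}\ \le\ \frac{65}\gamma\cdot\frac{\nu_D(B(v,2\rho h))}{\omega_ph^p}.$$

We now turn to perturbations that act only on a subspace. Let $G:\mathbb R^q\to\mathbb R$ be definable and semiconcave, and let $\Pi:\mathbb R^q\to\mathbb R^n$ be linear. For $R>0$, define the compact definable sets

$$\mathcal S=\{(\xi,u,r):\ \|\xi\|,\|u\|\le R,\ \ r+\Pi^\top u\in\partial^+G(\xi)\},\qquad\Lambda=\{(\Pi\xi,u):(\xi,u,0)\in\mathcal S\}.$$

A small residual $r$ need not place $\xi$ within $O(\|r\|)$ of an exact solution. Our key observation is that it generically does so for the pair $(\Pi\xi,u)$. The proof (Appendix C) adapts the wing argument from stratification theory [20].

**Proposition 5** *We have $\dim\Lambda\le n$. There is a definable $\Lambda'\subseteq\Lambda$ with $\dim(\Lambda\setminus\Lambda')<n$ such that, near each $\lambda^*\in\Lambda'$, the set $\Lambda$ is an $n$-dimensional $C^2$ submanifold and, for some $C$,*

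$$\operatorname{dist}((\Pi\xi,u),\Lambda)\le C\|r\|\quad\text{whenever }(\xi,u,r)\in\mathcal S\text{ and }(\Pi\xi,u)\text{ is near }\lambda^*.\tag{5}$$

This lets us transfer the KL inequality to non-definable functions (proof in Appendix D). A *desingularizer* is a continuous concave function $\varphi:[0,\eta)\to\mathbb R$ with $\varphi(0)=0$ that is $C^1$ with positive derivative on $(0,\eta)$.

**Proposition 6** *Write $s=(s^0,s^1)\in\mathbb R^{n_0}\times\mathbb R^{n'}=\mathbb R^n$. Let $H_0$ have a Lipschitz gradient and let $H_1$ be semiconcave. Neither needs to be definable. Set*

$$H(s)=H_0(s^0)+H_1(s^1+a)-\langle b,s\rangle,\qquad Q=G+H\circ\Pi.$$

*For almost every $(a,b)\in\mathbb R^{n'}\times\mathbb R^n$, the following hold on every bounded set of points $\xi$, uniformly over $r\in\partial^+Q(\xi)$:*

*i). There are a finite set $S$ and a constant $C$ with $\operatorname{dist}(\Pi\xi,S)\le C\|r\|$ whenever $\|r\|$ is small enough.*

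*ii). For every $c\in\mathbb R$ there is a desingularizer with $\varphi'(|Q(\xi)-c|)\,\|r\|\ge1$ whenever $0<|Q(\xi)-c|<\eta$.*

## 4 Theoretical Justification

Our first theorem says that only the non-definable terms need to be perturbed (proof in Appendix E).

**Theorem 1** *Let Assumptions 1 and 2 hold, and fix $\mu<1/L$. For almost every value of the parameters in (3), every bounded run on the perturbed problem has finite length and converges to a critical point $w^*$ of its surrogate (2). Moreover, $\|X_0(w_t-w^*)\|=O(\delta_t)$.*

When $J=n_0=0$ there are no parameters and no exceptions, and we recover [1, Theorem 1]. In Example 1, the last claim says that the error in the fitted values is at most proportional to the current step, however degenerate the problem is along the null space of the design.

If the loss is tilted in all directions, the $f_k$ need no perturbation and much more is true (proof in Appendix F).

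**Theorem 2** *Let Assumption 1 hold, fix $\mu<1/L$, and consider the problem tilted by $v$.*

*i). For all $v$ outside a set of Hausdorff dimension at most $p-1$, every bounded run has finite length and converges to a critical point $w^*$ of the tilted surrogate. For these $v$, every run is bounded if the tilted surrogate is bounded below.*

*ii). For almost every $v$, every bounded run satisfies $\|w_t-w^*\|\le C\vartheta^t$ for some $C$ and $\vartheta<1$.*

*iii). Let $v$ be uniform on $B(0,\sigma)$, and let $0<\varepsilon<2R$. There is a random variable $T(v)$ such that every run staying in $B(0,R)$ has at most $T(v)$ steps with $\delta_t>\varepsilon$, and*

$$\mathbb E\,T\le\frac{65}{1-\mu L}\Big(2+\frac{24R}{\mu\sigma}\Big)^p\Big\lceil\log_2\frac{2R}\varepsilon\Big\rceil.$$

Thus definability and Lipschitz continuity of the $f_k$ both disappear, and boundedness of the iterates reduces to finiteness of the optimal value. For comparison, the descent inequality alone bounds the number of steps in iii) by $O(\varepsilon^{-2})$. Our constant is exponential in $p$, so the gain concerns high accuracy. It is the same for all problems with the given $L$.

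The exceptional set in i) cannot be made smaller in dimension. Known examples such as [9] exhibit failure for a single objective. The next one fails for a $(p-1)$-dimensional set of tilts at once (proof in Appendix G).

**Theorem 3** *For each $p\ge2$ there are a loss $\ell\ge0$ with $L$-Lipschitz gradient and a set $V\subseteq\mathbb R^p$ of Hausdorff dimension $p-1$ with the following property. For $f_k=0$, every $\mu<1/L$ and every tilt $v\in V$, the run started at $0$ is bounded and does not converge.*

Like [1, Theorem 1], the results above concern the surrogate. Yu et al. remark without proof that vanishing step sizes lead to critical points of (1). For related smoothing methods, [7, 8] prove convergence under KL assumptions for certain power schedules. For weakly convex terms, such as SCAD and MC+, a generic tilt makes both restrictions unnecessary for Algorithm 1 (proof in Appendix H).

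**Theorem 4** *Let $\nabla\ell$ be $L$-Lipschitz, and let each $f_k$ be Lipschitz and weakly convex. For all $v$ outside a set of Hausdorff dimension at most $p-1$, the following holds. If iteration $t$ uses the step size $\mu_t$, where $\mu_1<1/L$, $\mu_t\downarrow0$ and $\sum_t\mu_t=\infty$, then every bounded run of the tilted problem converges to a critical point of $F-\langle v,\cdot\rangle$.*

## 5 Conclusions

The proximal average algorithm converges far outside the definable setting. Perturbing the non-definable terms is enough, and under a full tilt the failures occupy a set of dimension at most $p-1$, which is sharp. We have not addressed whether the limit is a local minimizer, nor the accelerated variant in [1].

# Supplement

## A Proofs of Propositions 1 and 2

**Proof of Proposition 1:** The function

$$\phi_k(z)=\tfrac12\|z\|^2-\mu\mathsf e^\mu_{f_k}(z)=\max_x\big\{\langle z,x\rangle-\tfrac12\|x\|^2-\mu f_k(x)\big\}$$

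is finite and convex, and the maximizers $\mathsf P^\mu_{f_k}(z)$ are subgradients at $z$. Put $\phi=\sum_k\alpha_k\phi_k$. Then

$$w_t\in\partial\phi(z_t),\qquad\mu\mathsf e=\tfrac12\|\cdot\|^2-\phi,\qquad\mu\mathsf A^\mu=\phi^*-\tfrac12\|\cdot\|^2.$$

Since $L+1/\mu\le\rho$, the claims of weak convexity and semiconcavity follow.

These identities also show that $z_t$ attains the supremum defining $\mathsf A^\mu(w_t)$, and that $(z_t-w_t)/\mu$ lies in both $\partial^+\mathsf e(z_t)$ and $\partial\mathsf A^\mu(w_t)$. This gives i) and the inclusion in ii). The bound in ii) follows from $r_t=\nabla\ell(w_t)-\nabla\ell(w_{t-1})-(w_t-w_{t-1})/\mu$.

Using $z_{t+1}$ in the supremum defining $\mathsf A^\mu(w_t)$, we get

$$\mathsf A^\mu(w_t)-\mathsf A^\mu(w_{t+1})\ge\tfrac1{2\mu}\big(\|w_{t+1}-z_{t+1}\|^2-\|w_t-z_{t+1}\|^2\big)=\tfrac1{2\mu}\delta_{t+1}^2+\langle\nabla\ell(w_t),w_{t+1}-w_t\rangle.$$

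Adding $\ell(w_t)-\ell(w_{t+1})\ge-\langle\nabla\ell(w_t),w_{t+1}-w_t\rangle-\frac L2\delta_{t+1}^2$ proves iii). The last claim follows from ii) and the closed graph of $\partial F^\mu$. ■

**Proof of Proposition 2:** i). Let $\tilde\Phi=\Phi/\rho+\frac12\|\cdot\|^2$, which is convex. With $m=2w+u/\rho$, the inclusion $u\in\partial\Phi(w)$ is equivalent to $m-w\in\partial\tilde\Phi(w)$. Hence $W=\mathsf P^1_{\tilde\Phi}$ and $U=\rho(\mathrm{Id}-2W)$. Since $W$ is firmly nonexpansive, both $W$ and $\mathrm{Id}-2W$ are nonexpansive.

ii). Work in countably many charts. By Rademacher's theorem, the points where $\Xi$ is not differentiable form a null set, whose image is null. By the area formula, the points where the derivative is singular also have a null image. For any other value $v$, the map has an invertible derivative at each preimage. The first-order expansion there gives the inequality. ■

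## B Proofs of Propositions 3 and 4

**Proof of Proposition 3:** Fix $D$ and $d>p-1$. If the integral in Definition 1 diverges at $v$, then $\limsup_{h\downarrow0}\nu_D(B(v,h))/h^d=\infty$. Given $M>0$, every such $v$ is therefore the center of a ball of radius $h<1/M$ with $\nu_D(B(v,h))\ge Mh^d$.

By the Vitali covering lemma, there are disjoint balls $B(v_i,h_i)$ of this kind whose fivefold enlargements cover all such $v$. They satisfy $\sum_ih_i^d\le\nu_D(\mathbb R^p)/M$. Letting $M\to\infty$ shows that the set has zero $d$-dimensional Hausdorff measure. Take the union over $D\in\mathbb N$. ■

**Proof of Proposition 4:** Let $I=\{t:h/2<\delta_t\le h\}$ and $\Phi_v=\Phi-\langle v,\cdot\rangle$. Proposition 1, applied to the tilted problem, gives $v+r_t\in\partial\Phi(w_t)$. Put $m_t=2w_t+(v+r_t)/\rho$, so that $W(m_t)=w_t$ and $U(m_t)=v+r_t$.

For $t\in I$ we have $\|r_t\|\le\rho h$ and $\|m_t\|\le4R+\|v\|/\rho$. As $U$ is $\rho$-Lipschitz,

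$$B(m_t,h)\subseteq\{m\in B(0,D):\ \|U(m)-v\|\le2\rho h\}.\tag{6}$$

Suppose one point lies in $N$ of these balls, with smallest index $s$ and largest index $t$. Then $\|w_t-w_s\|\le\|m_t-m_s\|\le2h$, so (4) gives

$$\Phi_v(w_s)-\Phi_v(w_t)\le\rho h\cdot2h+\tfrac\rho2(2h)^2=4\rho h^2.$$

By Proposition 1 iii), each of the $N-1$ indices after $s$ decreases $\Phi_v$ by at least $\gamma\rho h^2/16$, and no step increases it. Hence $N\le1+64/\gamma\le65/\gamma$. Integrating the sum of the indicators of the balls, and using (6), we obtain

$$\#I\cdot\omega_ph^p\le\tfrac{65}\gamma\,\nu_D(B(v,2\rho h)).\qquad■$$

## C Proof of Proposition 5

We use the following standard facts [14]. Definable sets and maps admit finite $C^2$ cell decompositions. Definable families of nonempty sets admit definable selections. The frontier $\overline S\setminus S$ of a nonempty definable set has smaller dimension than $S$. Definable functions of one variable are piecewise monotone.

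"Generic" means outside a definable set of lower dimension. The following lemma is also standard (cf. [20]), and we include its proof.

**Lemma 1** *Let $O\subseteq\mathbb R^n$ be open. Let $\psi(\theta,\tau)$ be a definable function, given for $\theta\in O$ and $0<\tau<\tau_0(\theta)$, with finite limits $\psi_0(\theta)$ as $\tau\downarrow0$. For generic $\theta$:*

*a). $\psi(\theta',\tau)\to\psi_0(\theta)$ as $(\theta',\tau)\to(\theta,0)$;*

*b). $\nabla_\theta\psi(\theta,\tau)$ exists for small $\tau$ and tends to $\nabla\psi_0(\theta)$.*

**Proof:** Suppose a) fails on a set of dimension $n$. Definable functions are generically continuous. So there are $\epsilon>0$ and an open set on which $\psi_0$ is continuous and

$$\limsup_{(\theta',\tau)\to(\theta,0)}|\psi(\theta',\tau)-\psi_0(\theta')|>\epsilon.$$

Choose a definable $\tau_1(\theta)>0$ such that $|\psi(\theta,\tau)-\psi_0(\theta)|\le\epsilon$ for $\tau<\tau_1(\theta)$. At a point of that open set where $\tau_1$ is continuous, we get a contradiction.

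For b), cell decomposition shows that, near a generic $\theta$, the function $\psi_0$ is $C^1$ and $\psi$ is $C^1$ on a box $O'\times(0,\tau')$. Apply a) to $\arctan\partial_{\theta_i}\psi$. For generic $\theta$, it shows that $\partial_{\theta_i}\psi$ has a joint limit $l\in[-\infty,\infty]$ at $(\theta,0)$. By the mean value theorem, the $i$-th difference quotients of $\psi(\cdot,\tau)$ at $\theta$ approach $l$ as the increment and $\tau$ jointly tend to zero. Letting $\tau\downarrow0$ first gives $l=\partial_{\theta_i}\psi_0(\theta)$. ■

**Proof of Proposition 5:** The case $n=0$ is trivial, so let $n\ge1$.

*Step 1: a chain rule.* Let $(\xi,u,r)\in\mathcal S$ depend on parameters in an open set. Wherever $\xi$ and $G\circ\xi$ are differentiable,

$$d(G\circ\xi)=\langle u,\Pi\,d\xi\rangle+\langle r,d\xi\rangle.\tag{7}$$

Indeed, fix a parameter with values $(\bar\xi,\bar u,\bar r)$. By (4) for $-G$, the function $G(\xi)-\langle\bar r+\Pi^\top\bar u,\xi\rangle-C\|\xi-\bar\xi\|^2$ is maximal there for a suitable $C$. So its derivative in the parameters vanishes.

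*Step 2: the dimension.* Parametrize a $C^2$ cell of $\Lambda$ by $\theta\mapsto(s(\theta),u(\theta))$. Choose a definable $\xi(\theta)$ with $\Pi\xi=s$ and $(\xi,u,0)\in\mathcal S$. Generically $\xi$ and $G\circ\xi$ are $C^2$, and (7) gives $\partial_j(G\circ\xi)=\langle u,\partial_js\rangle$. Symmetry of second derivatives yields $\langle\partial_iu,\partial_js\rangle=\langle\partial_ju,\partial_is\rangle$.

Hence the nondegenerate form

$$\Omega((s,u),(s',u'))=\langle u,s'\rangle-\langle s,u'\rangle$$

vanishes on generic tangent spaces of the cell, and on all of them by continuity. Such a subspace is contained in its $\Omega$-orthogonal complement. It therefore has dimension at most $n$, and equals that complement if its dimension is $n$.

*Step 3: a family along which (5) fails.* Let $\Lambda_{\rm reg}$ be the set of points near which $\Lambda$ is an $n$-dimensional $C^2$ submanifold. The rest of $\Lambda$ lies in lower-dimensional cells and in frontiers of cells, so it has dimension less than $n$. Let $\Lambda'$ be the definable set of points of $\Lambda_{\rm reg}$ at which (5) holds for some constant and some neighborhood.

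Suppose that $\Lambda_{\rm reg}\setminus\Lambda'$ has dimension $n$. It then contains a relatively open subset of $\Lambda$ with a definable chart $\lambda(\theta)=(s_0(\theta),u_0(\theta))$, $\theta\in O$. For $\tau>0$, let $\kappa(\theta,\tau)$ be the minimum of $1$ and of all ratios $\|r\|/\tau$, where

$$(\xi,u,r)\in\mathcal S,\qquad(\Pi\xi,u)=\lambda(\theta)+\tau(N_1,N_2),\tag{8}$$

and $N=(N_1,N_2)$ is a unit normal to $\Lambda$ at $\lambda(\theta)$. The minimum is attained by compactness.

Since (5) fails at $\lambda(\theta)$, there are points of $\mathcal S$ with $(\Pi\xi_j,u_j)\to\lambda(\theta)$ and $\tau_j:=\operatorname{dist}((\Pi\xi_j,u_j),\Lambda)>j\|r_j\|$. For large $j$, their nearest points in $\Lambda$ have the form $\lambda(\theta_j)$ with $\theta_j\to\theta$, and the displacements are normal. Thus $\kappa(\theta_j,\tau_j)\to0$. By Lemma 1 a), after shrinking $O$, we have $\kappa(\theta,\tau)\to0$ as $\tau\downarrow0$ for every $\theta\in O$.

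We can therefore choose $\xi,u,r,N$ definably in $(\theta,\tau)$, for small $\tau$, so that (8) holds and $r/\tau\to0$ for each $\theta$. Being bounded and definable, $\xi$ and $N$ have limits $\xi_0(\theta)$ and $N^0(\theta)$ as $\tau\downarrow0$. Then $(\xi_0,u_0,0)\in\mathcal S$, $\Pi\xi_0=s_0$, and $N^0$ is a unit normal.

*Step 4: the contradiction.* Put

$$\psi(\theta,\tau)=\frac{G(\xi)-G(\xi_0)-\langle u_0,\Pi\xi-s_0\rangle}\tau.$$

For fixed $\theta$ and small $\tau$, (7) gives

$$|\partial_\tau(\tau\psi)|=|\langle u-u_0,\Pi\,\partial_\tau\xi\rangle+\langle r,\partial_\tau\xi\rangle|\le(\|\Pi\|+1)\,\tau\,\|\partial_\tau\xi\|.$$

Since $\tau\psi\to0$, it follows that $|\psi|\le(\|\Pi\|+1)\int_0^\tau\|\partial_\tau\xi\|$. The coordinates of $\xi$ are bounded and monotone for small $\tau$, so this integral tends to zero. Thus $\psi_0=0$.

Next differentiate in $\theta$. Applying (7) to both $\xi$ and $\xi_0$, and using (8), we find

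$$d_\theta\psi=\langle N_2,\Pi\,d_\theta\xi\rangle-\langle N_1,du_0\rangle+\langle r/\tau,d_\theta\xi\rangle.$$

At a generic $\theta$, Lemma 1 b) gives $d_\theta\psi\to0$ and $d_\theta\xi\to d\xi_0$. In the limit,

$$\langle N_2^0,ds_0\rangle-\langle N_1^0,du_0\rangle=0.$$

So $N^0$ is $\Omega$-orthogonal to the tangent space of $\Lambda$. By Step 2 it is a tangent vector, which is impossible for a unit normal. ■

## D Proof of Proposition 6

We use the following form of [5, Theorem 14]. If $\tilde G$ is definable and locally Lipschitz, $c\in\mathbb R$, and $B$ is bounded, then there is a desingularizer with $\varphi'(|\tilde G(\xi)-c|)\|\tilde r\|\ge1$ for all $\xi\in B$ with $0<|\tilde G(\xi)-c|<\eta$ and all Clarke subgradients $\tilde r$ at $\xi$. Concavity is no restriction: the definable function $\varphi'$ is monotone near zero, and can be replaced by a constant if it is nondecreasing.

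**Proof:** *The null set.* Let $(W,U)$ parametrize the graph of $\partial(-H_1)$ as in Proposition 2, and define the Lipschitz map

$$\Xi(s,u,m)=\big(W(m)-s^1,\ \ u^0+\nabla H_0(s^0),\ \ u^1-U(m)\big)\in\mathbb R^{n'}\times\mathbb R^n.$$

It does not depend on $(a,b)$, and

$$-u\in\partial^+H(s)\iff\Xi(s,u,m)=(a,b)\ \text{ for some }m.\tag{9}$$

For each integer $R$, form $\Lambda$ and $\Lambda'$ as in Proposition 5. The set $(\Lambda\setminus\Lambda')\times\mathbb R^{n'}$ has dimension less than $n+n'$, so its image under $\Xi$ is null. Discard this image. Discard also the null set given by Proposition 2 ii) for $\Xi$ on the manifold $\Lambda_{\rm reg}\times\mathbb R^{n'}$. Fix $(a,b)$ outside these countably many null sets.

*Part i).* Let $\xi$ range over a bounded set, let $r\in\partial^+Q(\xi)$, and put $s=\Pi\xi$. By the sum and chain rules, there is $u$ with $-u\in\partial^+H(s)$ and $r+\Pi^\top u\in\partial^+G(\xi)$. The vector $u$ and the corresponding $m$ in (9) are uniformly bounded. So for one integer $R$ we always have $(\xi,u,r)\in\mathcal S$ and $\|m\|\le R$.

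The solutions of $\Xi=(a,b)$ in the compact set $\Lambda\times B(0,R)$ lie over $\Lambda'$ and are isolated. Hence there are finitely many, say $(s_i,u_i,m_i)$. By compactness of $\mathcal S$, the point $(s,u,m)$ is arbitrarily close to one of them once $\|r\|$ is small enough. If there are none, $\|r\|$ is bounded away from zero.

Let $\hat\lambda$ be a point of $\Lambda$ nearest to $(s,u)$. Proposition 5 gives $\|\hat\lambda-(s,u)\|=O(\|r\|)$, hence $\|\Xi(\hat\lambda,m)-(a,b)\|=O(\|r\|)$. Proposition 2 ii) then gives $\|\hat\lambda-(s_i,u_i)\|=O(\|r\|)$. Therefore

$$\|s-s_i\|+\|u-u_i\|=O(\|r\|),\tag{10}$$

which proves i).

*Part ii).* Apply (4) to $-H$ at both $s$ and $s_i$. Together with (10), this gives

$$H(s)=H(s_i)-\langle u_i,s-s_i\rangle+O(\|r\|^2).$$

The functions $G_i(\xi)=G(\xi)+H(s_i)-\langle u_i,\Pi\xi-s_i\rangle$ are definable, and $\tilde r=r+\Pi^\top(u-u_i)$ belongs to $\partial^+G_i(\xi)$. So there is $C>0$ such that, for small $\|r\|$ and the appropriate $i$,

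$$|Q(\xi)-G_i(\xi)|\le C\|r\|^2,\qquad\|\tilde r\|\le C\|r\|.$$

Let $\varphi_i$ be a desingularizer for $G_i$ at the level $c$, and let $\Delta=|Q(\xi)-c|>0$ be small. If $\|r\|^2\ge\Delta/(2C)$, then $\sqrt{2C/\Delta}\,\|r\|\ge1$. Otherwise $\|r\|$ is small and $\Delta/2<|G_i(\xi)-c|<3\Delta/2$. Concavity then gives $C\varphi_i'(\Delta/2)\|r\|\ge1$. In both cases the desingularizer

$$\varphi(\Delta)=2\sqrt{2C\Delta}+2C\sum_i\varphi_i(\Delta/2)$$

satisfies $\varphi'(\Delta)\|r\|\ge1$. ■

## E Proof of Theorem 1

**Proof:** For $1\le k\le J$, absorb the invertible matrix $(X_kX_k^\top)^{1/2}$ into $g_k$, so that $X_kX_k^\top=I$. This changes $(a_k,b_k)$ by an invertible linear map. Completing the square shows that the envelope of the perturbed $f_k$ is

$$z\mapsto\mathsf e^\mu_{g_k}(X_kz+a_k+\mu b_k)-\langle b_k,X_kz\rangle-\tfrac\mu2\|b_k\|^2.$$

Up to an additive constant, the function $\Theta$ of the perturbed problem is therefore the function $Q$ of Proposition 6, with $\xi=(w,z)$ and

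$$G(w,z)=\ell_0(w)+\sum_{k>J}\alpha_k\mathsf e^\mu_{f_k}(z)-\tfrac1{2\mu}\|w-z\|^2,\qquad\Pi(w,z)=(X_0w,X_1z,\dots,X_Jz),$$

$$H_0=g_0,\qquad H_1(s_1,\dots,s_J)=\sum_{k=1}^J\alpha_k\mathsf e^\mu_{g_k}(s_k),$$

$$a=(a_k+\mu b_k)_{k=1}^J,\qquad b=(b_0,\alpha_1b_1,\dots,\alpha_Jb_J).$$

Envelopes are semiconcave, and envelopes of definable functions are definable [1, Proposition 5]. The map from the parameters in (3) to $(a,b)$ is linear and invertible. Hence Proposition 6 applies for almost every value of the parameters.

For a bounded run, $\xi_t=(w_t,z_t)$ is bounded. By Proposition 1, $\Theta(\xi_t)$ decreases to a finite limit $c$, and $\delta_t\to0$. Put $\Delta_t=\Theta(\xi_t)-c$. If some $\Delta_t$ vanishes, the run is constant from then on. Otherwise we argue as in [3, 4]. For large $t$, concavity and Propositions 1 and 6 give

$$\varphi(\Delta_t)-\varphi(\Delta_{t+1})\ge\varphi'(\Delta_t)(\Delta_t-\Delta_{t+1})\ge\frac\gamma4\cdot\frac{\delta_{t+1}^2}{\delta_t}\ge\frac\gamma4(2\delta_{t+1}-\delta_t).$$

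Summing yields $\sum_t\delta_t<\infty$, so the run converges to a critical point $w^*$.

Finally, $\Pi\xi_t$ converges and lies within $O(\delta_t)$ of the finite set $S$. Its limit is thus in $S$, and is eventually the nearest point of $S$. The first block of $\Pi$ gives $\|X_0(w_t-w^*)\|=O(\delta_t)$. ■

## F Proof of Theorem 2

**Proof:** Let $\Phi=F^\mu$ be the untilted surrogate, and let $\Phi_v=\Phi-\langle v,\cdot\rangle$.

i). Exclude $\mathcal E(\Phi)$ and the boundary of the convex set $\operatorname{dom}\Phi^*$. Both have Hausdorff dimension at most $p-1$. Consider a run in $B(0,R)$, put $h_j=2^{1-j}R$, and take an integer $D\ge6R+\|v\|/\rho$. Proposition 4 gives

$$\sum_t\delta_t\le\frac{65}{\gamma\omega_p}\sum_{j\ge0}h_j^{1-p}\,\nu_D(B(v,2\rho h_j)).$$

Up to a constant factor, the $j$-th term is at most the integral of $\nu_D(B(v,h))h^{-p}$ over $[2\rho h_j,4\rho h_j]$. The series therefore converges, because $v\notin\mathcal E(\Phi)$. By Proposition 1, the limit of the run is critical.

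If $\Phi_v$ is bounded below, then $v\in\operatorname{dom}\Phi^*$, and so $v$ is an interior point. Thus $\Phi^*\le C$ on some ball $B(v,\epsilon)$, which gives $\Phi_v\ge\epsilon\|\cdot\|-C$. Since $\Phi_v(w_t)$ is finite and nonincreasing for $t\ge1$, every run is bounded.

ii). Exclude also the null set of Proposition 2 ii) for the map $U$. By i), $m_t=2w_t+(v+r_t)/\rho$ converges to a point $m^*$ with $W(m^*)=w^*$ and $U(m^*)=v$. For large $t$,

$$\|w_t-w^*\|\le\|m_t-m^*\|\le C\|r_t\|\le C\rho\delta_t.$$

Put $\Delta_t=\Phi_v(w_t)-\Phi_v(w^*)$. This is nonnegative by monotonicity and lower semicontinuity. By (4) and Proposition 1,

$$\Delta_t\le\|r_t\|\,\|w_t-w^*\|+\tfrac\rho2\|w_t-w^*\|^2\le C'\delta_t^2\le C''(\Delta_{t-1}-\Delta_t).$$

Hence $\Delta_t$ decays geometrically. So do $\delta_t^2\le4\Delta_{t-1}/(\gamma\rho)$ and $\|w_t-w^*\|$.

iii). Take $D=6R+\sigma/\rho$. Let $T(v)$ be the sum of the bounds in Proposition 4 at $h=h_j$, over $0\le j<\lceil\log_2(2R/\varepsilon)\rceil$. The corresponding intervals $(h_j/2,h_j]$ cover $(\varepsilon,2R]$, so $T(v)$ bounds the number of steps longer than $\varepsilon$. By Fubini's theorem,

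$$\mathbb E\,\nu_D(B(v,2\rho h))=\int\Pr(\|v-u\|\le2\rho h)\,d\nu_D(u)\le\omega_pD^p\Big(\frac{2\rho h}\sigma\Big)^p.$$

Each summand of $T$ thus has expectation at most $\frac{65}\gamma(2\rho D/\sigma)^p$. Finally, $2\rho D/\sigma=2+24R/(\mu\sigma)$. ■

## G Proof of Theorem 3

We place barriers in the gaps of a Cantor set. Each barrier can be crossed only near $y=1$ or only near $y=-1$, and the two kinds alternate.

**Proof:** First let $p=2$, and write $w=(x,y)$.

*The Cantor set.* Put $l_j=2^{-j^2}$ and $E_0=[0,1]$. For $j\ge1$, cut $E_{j-1}$ into dyadic intervals $[c,c+2l_j]$. Let $E_j$ be the union of their closed right halves, and call the open left halves $(c,c+l_j)$ the *gaps of generation $j$*. The gaps are pairwise disjoint and do not meet $E=\bigcap_jE_j$.

The set $E$ contains every number whose binary digits at the square positions are all $1$. Choosing the other digits by fair coin tosses defines a probability measure on $E$. It gives mass at most $2^{-i+\sqrt i}$ to each dyadic interval of length $2^{-i}$. By the mass distribution principle, $E$ has Hausdorff dimension $1$.

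*The loss.* On a gap $(c,c+l_j)$, define the bump $3l_j^2\sin^2(\pi(x-c)/l_j)$, extended by zero. Let $\beta_+$ and $\beta_-$ be the sums of the bumps of even and of odd generation. These functions and their derivatives are bounded and vanish outside the gaps. The derivatives are $6\pi^2$-Lipschitz.

Let $\zeta\ge0$ be smooth and compactly supported, with $\zeta(s)=s^2$ on $[-2,2]$. Then

$$\ell(x,y)=\tfrac12x^2+\beta_+(x)\,\zeta(y-1)+\beta_-(x)\,\zeta(y+1)$$

has an $L$-Lipschitz gradient for some $L$. Fix $\mu<1/L$ and $v=(v_1,0)$ with $v_1\in E$. Since $f_k=0$, Algorithm 1 is gradient descent on $\ell-\langle v,\cdot\rangle$.

*The run is bounded.* As $\mu L<1$, the update of each coordinate is strictly increasing in that coordinate. The $x$-update sends $0$ to $\mu v_1>0$ and fixes $v_1$. The $y$-update sends $1$ to at most $1$, and $-1$ to at least $-1$. Hence the run from the origin stays in $[0,v_1)\times[-1,1]$.

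*The run does not converge.* Suppose it converges to $(x^*,y^*)$, so that $\nabla\ell(x^*,y^*)=v$. If $x^*$ lies in a gap of generation $j$, then $\partial_y\ell=0$ forces $y^*=(-1)^j$, and so $\partial_x\ell=x^*$. Outside the gaps, $\partial_x\ell=x^*$ as well. Therefore $x^*=v_1$.

For each $j$ there is a gap $(c,c+l_j)$ with $v_1\in[c+l_j,c+2l_j]$. Put $c_j=c+l_j/4\in(0,v_1)$. Since $x_t\to v_1$, there is an index $t_j$ with $x_{t_j}\le c_j<x_{t_j+1}$. Moreover $t_j\to\infty$, because $c_j\to v_1$ while $x_t<v_1$ for all $t$.

Monotonicity of the $x$-update gives $\partial_x\ell(c_j,y_{t_j})<v_1$. The bump has slope $3\pi l_j$ at $c_j$, so

$$3\pi l_j\big(y_{t_j}-(-1)^j\big)^2<v_1-c_j<2l_j.$$

Thus $|y_{t_j}-(-1)^j|<1/2$ for every $j$, contradicting convergence.

For $p>2$, add $\frac12\sum_{i\ge3}w_i^2$ to the loss. The new coordinates evolve independently and remain bounded. Take $V=E\times\{0\}\times\mathbb R^{p-2}$, which has Hausdorff dimension $p-1$. ■

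## H Proof of Theorem 4

**Proof:** The function $F$ is $\rho$-weakly convex for some $\rho>0$, and $\partial F=\nabla\ell+\sum_k\alpha_k\partial f_k$. Fix $v\notin\mathcal E(F)$, write $\ell_v=\ell-\langle v,\cdot\rangle$, and consider a bounded run.

*Descent.* Define

$$\Psi_\mu(w)=\ell_v(w)+\sum_k\alpha_k\min_x\Big\{f_k(x)+\langle\nabla\ell_v(w),x-w\rangle+\tfrac1{2\mu}\|x-w\|^2\Big\}.$$

For $w$ in a bounded set, the optimality condition and Lipschitz continuity of $f_k$ show that all minimizers satisfy $\|x-w\|\le C\mu$. In particular, $\delta_t\le C\mu_t$ and $\Psi_{\mu_t}(w_t)$ is bounded below. As a function of $1/\mu$, the value $\Psi_\mu(w)$ is concave and has a supergradient at most $C^2\mu^2/2$. Integrating gives

$$\Psi_{\mu_{t+1}}(w_t)\le\Psi_{\mu_t}(w_t)+\tfrac{C^2}2(\mu_t-\mu_{t+1}).$$

Write $w_t=\sum_k\alpha_kx_{k,t}$, where the $x_{k,t}$ are minimizers in $\Psi_{\mu_t}(w_{t-1})$. Use the same points as candidates in $\Psi_{\mu_t}(w_t)$. The identity $\sum_k\alpha_k\|x_{k,t}-w_{t-1}\|^2=\delta_t^2+\sum_k\alpha_k\|x_{k,t}-w_t\|^2$ and smoothness of $\ell$ yield

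$$\Psi_{\mu_t}(w_t)\le\Psi_{\mu_t}(w_{t-1})-\frac{1-\mu_1L}{2\mu_t}\,\delta_t^2.$$

Summing the last two displays gives $\sum_t\delta_t^2/\mu_t<\infty$.

*Cluster points are critical.* The optimality conditions give

$$(w_{t-1}-w_t)/\mu_t\in\nabla\ell_v(w_{t-1})+\sum_k\alpha_k\partial f_k(x_{k,t}).$$

Suppose a cluster point $\bar w$ has $v\notin\partial F(\bar w)$. Each $\partial f_k$ is bounded and has a closed graph. So there are $c,\eta>0$ such that $\delta_t\ge c\mu_t$ whenever $t$ is large and $w_{t-1}\in B(\bar w,2\eta)$. These steps have finite total length, since $\delta_t\le\delta_t^2/(c\mu_t)$.

After a sufficiently late visit to $B(\bar w,\eta)$, the run therefore never leaves $B(\bar w,2\eta)$. Then $\mu_t\le\delta_t/c$ is summable, a contradiction.

*There is only one cluster point.* The cluster set is compact, and it is connected because $\delta_t\to0$. Suppose its diameter $d$ is positive. For every small $h$, it then contains at least $d/h$ points with mutual distances at least $h$.

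For each such point $w$, we have $U(2w+v/\rho)=v$. The open balls of radius $h$ about the points $2w+v/\rho$ are disjoint, lie in a fixed ball $B(0,D)$, and are mapped by $U$ into $B(v,\rho h)$. Hence $\nu_D(B(v,\rho h))\ge d\,\omega_ph^{p-1}$ for all small $h$. This forces $v\in\mathcal E(F)$, a contradiction. So the run converges, and Proposition 3 bounds the dimension of the excluded set. ■
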